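# A Short Proof of the Corrected Null Limit of the Joint Test in Partial Linear Models for Gene-Environment Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gene-environment (G×E) interaction may be linear in some exposures and nonlinear in another. Liu, Zhong and Cui (2020) test for both kinds at once in a generalized partial linear varying-coefficient model, and state that their statistic has a $\chi^2_{p+1}$ null limit. We show that this statement needs two corrections, and we give a short, self-contained proof of the corrected theorem. The likelihood ratio must be halved before it is standardized. In addition, either the gene variable is required to have weighted conditional mean zero, or the two coefficient functions are updated jointly in the kernel step. We keep the original rate conditions. We also assume a concave quasi-likelihood, fourth moments, a Lipschitz nondegenerate information matrix, root-$n$ consistent null estimates, and $nh^2\to\infty$ for the bandwidth $h$. One elementary Sobolev-norm inequality controls the spline step, the kernel step and the likelihood ratio. A blocking argument then gives the joint normality of the two parts of the statistic.

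**Keywords and phrases:** Asymptotic independence, B-spline, Backfitting, Generalized likelihood ratio, Joint test, Partially linear.

## 1 Introduction

The effect of a gene on a trait can change with the environment, and the change need not be linear (Ma et al. 2011). Let $Y$ be a trait, $G$ a gene variable, $U$ a continuous exposure and $\mathbf Z$ a covariate vector with a $p$-dimensional subvector $\mathbf X$. The generalized partial linear varying-coefficient model (GPLVCM) with link $g$ is

$$\eta=g\{E(Y\mid \mathbf Z,U,G)\}=\mathbf Z^T\alpha_0+\beta_0(U)+\{\mathbf X^T\alpha_1+\beta_1(U)\}G. \tag{1}$$

The two kinds of interaction are examined together through

$$H_0:\ \alpha_1=\alpha_1^*,\qquad \beta_1(\cdot)=\beta_1^*(\cdot\,;\gamma)\ \text{ for some }\gamma, \tag{2}$$

where $\alpha_1^*$ is given and $\beta_1^*$ is a parametric family, possibly a single function.

Separate tests of the two components are well understood. Fan et al. (2001) developed the generalized likelihood ratio (GLR) test for varying coefficients. Fan and Huang (2005) extended it to partially linear models, and Li and Liang (2008) to their quasi-likelihood version. Cheng and Shang (2015) tested a parameter jointly with the value of a function at a point. Liu, Zhong and Cui (2020), hereafter LZC, treated the whole function. They fit (1) by B-spline backfitted kernel (BSBK) smoothing (Wang and Yang 2007), and add a Wald statistic to a squared standardized GLR statistic. Their main result, Theorem 4, states that the sum converges to $\chi^2_{p+1}$ under (2). Our references are to their accepted manuscript, SS-2017-0039, and our account of their argument is based on its appendix.

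That argument imports the estimation theory of Liu, Cui and Li (2016). It then uses a series of supplementary lemmas to compare the GLR statistic with an oracle version and to find the limit of the latter. Finally, it shows that the two parts of the statistic are asymptotically uncorrelated. This last step leaves a gap, because uncorrelated variables with normal marginals need not be independent.

The theorem is also false as printed, for two reasons (Section 3.2). First, constants that belong to the log-likelihood ratio are applied to twice that ratio. Second, $\beta_0$ and $\beta_1$ are functions of the same variable, so updating them separately can shift the mean of the statistic by more than its standard deviation. We therefore prove a corrected theorem. It covers the estimator of LZC when $G$ has weighted conditional mean zero, and it covers a joint update without that restriction. The assumptions listed by LZC include no moment condition on $Y$, no condition on the link and no lower bound on the bandwidth. We supply these, together with the other regularity conditions in the Appendix.

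Our proof measures each estimation error together with its derivative. In such a norm, a single inequality bounds all the empirical averages that involve estimated functions. We need no oracle estimator, no pointwise limit theory, no exponential or entropy bound, and no limit theorem for degenerate $U$-statistics. Apart from textbook probability, we use only spline approximation and Burkholder's inequality.

Several ideas come from earlier work. Expansions in scaled Sobolev norms are used for smoothing splines by Cox and O'Sullivan (1990) and Shang and Cheng (2013). The concavity argument for regression splines follows Stone (1986) and Huang (2001). The limiting quadratic form is that of Fan et al. (2001). Blocking for kernel quadratic forms goes back at least to Rosenblatt (1975). More general limit theorems for quadratic and linear-quadratic forms are due to Hall (1984), de Jong (1987), and Kelejian and Prucha (2001).

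Section 2 defines the estimators. Section 3 states the theorem and shows why the corrections are needed. Section 4 is a brief discussion, and the Appendix contains the assumptions and all proofs.

## 2 Model and estimation

We observe $n$ independent copies of $(Y,\mathbf V)$, where $\mathbf V=(\mathbf Z,U,G)$ and $U$ has density $f$ on a compact interval $\Omega$. Suppose that $\operatorname{Var}(Y\mid\mathbf V)=\mathcal V\{g^{-1}(\eta)\}$, with the dispersion absorbed into $\mathcal V$. The quasi-likelihood $Q$ satisfies $\partial Q(\mu,y)/\partial\mu=(y-\mu)/\mathcal V(\mu)$. Write

$$\tilde Z=(\mathbf Z^T,\mathbf X^TG)^T,\qquad W=(1,G)^T,\qquad D=(\tilde Z^T,W^T)^T,$$

and let $\alpha=(\alpha_0^T,\alpha_1^T)^T$, $\beta=(\beta_0,\beta_1)^T$ and $\theta(u)=(\alpha^T,\beta(u)^T)^T$. Then $\eta=D^T\theta(U)$. Define

$$\varphi(z)=Q\{g^{-1}(\eta+D^Tz),Y\}-Q\{g^{-1}(\eta),Y\},\qquad s=\nabla\varphi(0),\qquad J=-\nabla^2\varphi(0).$$

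With $\rho=\{(g^{-1})'(\eta)\}^2/\mathcal V\{g^{-1}(\eta)\}$, differentiation gives

$$E(s\mid\mathbf V)=0,\qquad E(ss^T\mid\mathbf V)=E(J\mid\mathbf V)=\rho DD^T.$$

The local information matrix is $\Gamma(u)=f(u)E(\rho DD^T\mid U=u)$. Its block for a subvector $B$ of $W$ is denoted by $\Gamma_B$, and the entries of $\Gamma_W$ by $\Gamma_{00},\Gamma_{01},\Gamma_{11}$.

### 2.1 Parameter estimation

In the first stage, $(\hat\alpha,\tilde\beta)$ maximizes the quasi-likelihood over $\alpha$ and over splines of order $r\ge3$ with $N$ interior knots. Put

$$\pi(u)=E(\rho WW^T\mid U=u)^{-1}E(\rho W\tilde Z^T\mid U=u),\qquad \Pi(u)=(I,\,-\pi(u)^T).$$

Let $\hat Z=\Pi(U)D$, $\Sigma=\{E(\rho\hat Z\hat Z^T)\}^{-1}$ and $\kappa=(N/n)^{1/2}+N^{-r}$.

**Theorem 1.** *Under assumptions (A.1)–(A.6) in the Appendix,*

$$\|\tilde\beta-\beta\|_2=O_p(\kappa),\qquad \|\tilde\beta-\beta\|_\infty=o_p(n^{-1/4}),\qquad \|\tilde\beta'-\beta'\|_\infty=o_p(1),$$

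*and*

$$\sqrt n(\hat\alpha-\alpha)=n^{-1/2}\sum_{i=1}^n\Sigma\,\Pi(U_i)s_i+o_p(1).$$

Results of this type are known (Liu, Cui and Li 2016). We include a proof to keep the argument self-contained.

In the second stage, let $B$ be $1$, $G$ or $W$, and let $K_h=h^{-1}K(\cdot/h)$ for a kernel $K$. To *update* the coefficient $\beta_B$ of $B$ at $u$, we maximize

$$\sum_{i=1}^nK_h(U_i-u)\,Q\big[g^{-1}\big(o_i+B_i^T\{a_0+a_1(U_i-u)\}\big),Y_i\big] \tag{3}$$

and set $\hat\beta_B(u)=\hat a_0$. The offset $o_i$ consists of the other terms of (1), evaluated at their first-stage estimates. The *componentwise* fit, which is the BSBK estimator of LZC, uses (3) once with $B=1$ and once with $B=G$. The *joint* fit uses it once with $B=W$, as in Li and Liang (2008). Both fits retain $\hat\alpha$.

The *null* fit starts from root-$n$ consistent estimates $(\hat\alpha^0,\hat\gamma)$. It estimates $\beta_1$ by $\beta_1^*(\cdot\,;\hat\gamma)$, and $\beta_0$ by (3) with $B=1$. If the null family is a single function or is linear in $\gamma$, the restricted spline fit provides such estimates; see the remark after the proof of Theorem 1.

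## 3 Hypothesis test

### 3.1 The joint statistic

Let $\ell_n(H_0)$ be the quasi-likelihood of the null fit, and $\ell_n(H_1)$ that of the componentwise or joint fit. Following LZC, define $T_{NP}=2\{\ell_n(H_1)-\ell_n(H_0)\}$ and, with $\nu_0=\int K^2$,

$$\mu_n=\frac{|\Omega|}{h}\Big\{K(0)-\frac{\nu_0}{2}\Big\},\qquad \sigma_n^2=\frac{2|\Omega|}{h}\int\Big(K-\frac12K*K\Big)^2.$$

Let $\Sigma_1$ be the lower right $p\times p$ block of $\Sigma$, which is the asymptotic covariance of $\hat\alpha_1$. Set

$$\xi_1=\sqrt n\,\Sigma_1^{-1/2}(\hat\alpha_1-\alpha_1^*),\qquad \xi_2=\frac{T_{NP}/2-\mu_n}{\sigma_n},\qquad T_n=|\xi_1|^2+\xi_2^2. \tag{4}$$

LZC have $T_{NP}$ in place of $T_{NP}/2$.

**Theorem 2.** *Let (A.1)–(A.7) in the Appendix hold. Suppose that either*

*(i) the componentwise fit is used and $E(\rho G\mid U)=0$, or*

*(ii) the joint fit is used.*

*Then, under $H_0$ in (2),*

$$(\xi_1^T,\xi_2)^T\xrightarrow{\mathcal L}N(0,I_{p+1}),\qquad\text{and hence}\qquad T_n\xrightarrow{\mathcal L}\chi^2_{p+1}.$$

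By Slutsky's theorem, $\Sigma_1$ may be replaced by a consistent estimate. Since $T_{NP}=O_p(h^{-1})$, an unknown dispersion may be replaced by an estimate with error $o_p(h^{1/2})$.

### 3.2 Why the corrections are needed

The condition in (i) holds, for instance, when there is no genetic effect and $G$ is centered and independent of $(\mathbf Z,U)$. It fails for the usual coding $G\in\{0,1,2\}$. The next result shows the consequence.

**Proposition 1.** *Let (A.1)–(A.7) and $H_0$ hold, and suppose that $Nh\to0$ and $nhN^{-2r}\to0$. For the componentwise fit,*

$$hT_{NP}\xrightarrow{P}2|\Omega|\Big\{K(0)-\frac{\nu_0}{2}\Big\}-2\nu_0\int_\Omega\frac{\Gamma_{01}^2}{\Gamma_{00}\Gamma_{11}}\,du.$$

*In this regime, therefore, $T_n\xrightarrow{P}\infty$ unless $E(\rho G\mid U)=0$.*

For an example, take the identity link, standard normal errors and zero coefficients. Let $\mathbf Z\sim N(0,I_2)$, $U\sim U(0,1)$ and $G\sim\operatorname{Bin}(2,1/2)$ be independent, with $\mathbf X=Z_1$. Use the Epanechnikov kernel, $N\asymp n^{1/5}$ and $h=n^{-1/4}$. All assumptions of LZC and of Proposition 1 hold, and $h\mu_n=0.45$.

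Proposition 1 gives $hT_{NP}\to0.1$ in probability. Because $\sigma_n\asymp h^{-1/2}$, the statistic diverges with or without the factor $1/2$. If $G$ is replaced by $G-1$, then $hT_{NP}\to0.9$. Theorem 2(i) now applies to (4), but the statistic without the factor $1/2$ still diverges. Thus neither correction suffices by itself.

## 4 Discussion

The proof explains why the two parts of the statistic are asymptotically independent. Apart from a constant, both are nearly sums of conditionally independent contributions from disjoint intervals of exposure. Within each interval, the linear and quadratic contributions are uncorrelated. Summing over many intervals makes the pair jointly normal.

For genotype data, Theorem 2 and Proposition 1 favor the joint update, which needs no centering of $G$. We have studied only the null limit, and not the local power approximation of LZC. We do not claim that the condition $nh^2\to\infty$ is the weakest possible. It is slightly weaker than the lower bound $nh^2/(\log n)^2\to\infty$ in the related GLR theorem of Li and Liang (2008).

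## Appendix: Proofs

**Notations:** We write $P_n$ for the sample average and $P$ for expectation over a new observation, with estimated functions held fixed. The Euclidean norm of an array is $|\cdot|$, and the $L^q(\Omega)$ norm is $\|\cdot\|_q$. The constant $C$ may change from line to line. For a Lipschitz function $v$ and a scale $t>0$, put

$$[v]_t=|v|+t|v'|,\qquad \|v\|_{t,q}=\big\|[v]_t\big\|_q .$$

The product rule gives $[v_1v_2]_t\le[v_1]_t[v_2]_t$ almost everywhere. A *window* is a nonrandom function $w(u,x)$, Lipschitz in $u$, such that

$$[w(\cdot,x)]_h(u)\le Ch^{-1}1(|x-u|\le h).$$

When a bound is stated for all $v$, its $O_p$ factor does not depend on $v$.

**Assumptions:**

- **A.1** The density $f$ is Lipschitz and bounded away from zero on $\Omega$.
- **A.2** $\beta_0,\beta_1\in C^r(\Omega)$, and the knot spacings lie between $1/(CN)$ and $C/N$.
- **A.3** $\Gamma$ is Lipschitz, $\Gamma_W(u)$ is positive definite for all $u\in\Omega$, and $E(\rho\hat Z\hat Z^T)$ is positive definite.
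- **A.4** $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$.
- **A.5** $g^{-1}\in C^3$, $\mathcal V\in C^2$ is positive, and $Q\{g^{-1}(x),y\}$ is concave in $x$. For some $c_0>0$, the variable $H=\max_{j=1,2,3}\sup_{|z|\le c_0}|\nabla^j\varphi(z)|$ satisfies $E(H^4\mid U)\le C$.
- **A.6** $nN^{-4}\to\infty$, $nN^{-2r-2}\to0$, $nh^{9/2}\to0$ and $nh^2\to\infty$.
- **A.7** $\beta_1^*(u;\gamma)$ is $C^3$ in $(u,\gamma)$ and, under $H_0$, $|\hat\alpha^0-\alpha|+|\hat\gamma-\gamma|=O_p(n^{-1/2})$.

The first three rates in (A.6) are those of LZC. With bounded covariates, (A.5) holds for logistic and Poisson regression, and for linear regression with bounded conditional fourth moments of the errors. From (A.6),

$$N^{1/2}\kappa+(nh)^{-1/2}+h^2=o(n^{-1/4}),\qquad \kappa/N=o(n^{-1/2}),\qquad 1+nh^4=o(h^{-1/2}). \tag{5}$$

We use two published facts.

- *Spline approximation* (Schumaker 1981, Chapter 6). For knots as in (A.2), a $C^r$ function can be approximated by a spline of order $r$ with error $O(N^{-r})$ in $\|\cdot\|_{1/N,\infty}$. A Lipschitz function can be approximated with uniform error $O(N^{-1})$.
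- *Burkholder's inequality* (Burkholder 1973), combined with Minkowski's. Martingale differences $d_i$ satisfy $\{E(\sum_i d_i)^4\}^{1/2}\le C\sum_i(Ed_i^4)^{1/2}$.

The first lemma is the inequality on which all the expansions rest. It is applied to arrays entrywise.

**Lemma 1.** *Let $(\zeta_i,U_i)$ be i.i.d. with $E(\zeta^4\mid U)\le C$, where $\zeta$ may depend on $n$. Let $t\to0$ and $nt\ge1$. For all Lipschitz $v$:*

*(a) $\|v\|_\infty\le Ct^{-1/4}\|v\|_{t,4}$;*

*(b) $|(P_n-P)\{\zeta v(U)\}|\le O_p\{(nt)^{-1/2}\}\|v\|_{t,2}$;*

*(c) for a given window $w$, the function $\Delta(u)=(P_n-P)\{\zeta w(u,U)v(U)\}$ satisfies $\|\Delta\|_{h,4}\le O_p\{(nh)^{-1/2}\}\|v\|_{h,\infty}$.*

**Proof:** Cut $\Omega$ into cells of equal length $l\in[t/2,t]$. For $x$ in the cell $[b,b+l]$, integration by parts gives

$$v(x)=\int_b^{b+l}\Big[\frac{v(y)}{l}+\Big\{\frac{y-b}{l}-1(y>x)\Big\}v'(y)\Big]dy.$$

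Thus $v(x)=\int\{\omega_0(y,x)v(y)+\omega_1(y,x)\,tv'(y)\}dy$, with $|\omega_j|\le2t^{-1}1(|y-x|\le t)$. Hölder's inequality gives (a). By Fubini's theorem,

$$|(P_n-P)\{\zeta v(U)\}|\le\int[v]_t(y)\,\mathcal Z(y)\,dy,\qquad \mathcal Z(y)=\sum_{j=0}^1|(P_n-P)\{\zeta\omega_j(y,U)\}|. \tag{6}$$

The fourth moment formula for an i.i.d. average gives $E\mathcal Z(y)^4\le C\{(nt)^{-2}+(nt)^{-3}\}$. Hence (b) follows from the Cauchy–Schwarz inequality.

For (c), fix $u$ and apply (6) with $t=h$, replacing $\zeta$ first by $h\zeta w(u,U)$ and then by $h^2\zeta\,\partial_uw(u,U)$. Let $\mathcal Z_u$ be the sum of the two resulting functions. It vanishes for $|y-u|>2h$, so

$$[\Delta]_h(u)\le\|v\|_{h,\infty}\,h^{-1}\int_{|y-u|\le2h}\mathcal Z_u(y)\,dy .$$

By Jensen's inequality, the factor multiplying $\|v\|_{h,\infty}$ has fourth moment $O\{(nh)^{-2}\}$. Integrating over $u$ gives (c). ∎

For a coefficient error $\delta(\cdot)$, the gain in quasi-likelihood over the true $\theta$ and its quadratic approximation are

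$$\Lambda(\delta)=nP_n\varphi\{\delta(U)\},\qquad F(\delta)=nP_n\{s^T\delta(U)\}-\frac n2\int\delta^T\Gamma\delta .$$

**Lemma 2.** *For $t$ as in Lemma 1 and all Lipschitz $\delta$ with $\|\delta\|_\infty\le c_0$,*

$$|\Lambda(\delta)-F(\delta)|\le O_p(1)\{(n/t)^{1/2}+n\|\delta\|_2\}\,\|\delta\|_{t,4}^2 .$$

**Proof:** Taylor's theorem gives $\varphi(z)=s^Tz-z^TJz/2+O(H|z|^3)$. Apply Lemma 1(b) to $J$ with $v=\delta\delta^T$, and to $H$ with $v=|\delta|^3$. In both cases $[v]_t\le C[\delta]_t^2$. Finally, $P(\delta^TJ\delta)=\int\delta^T\Gamma\delta$ and $P(H|\delta|^3)\le C\|\delta\|_2\|\delta\|_4^2$. ∎

**Proof of Theorem 1:** Take $t=1/N$. For $\delta=(a^T,b(u)^T)^T$ with $a$ constant, the identity $E(\rho\hat ZW^T\mid U)=0$ gives

$$\int\Pi\Gamma\delta=\Sigma^{-1}a,\qquad \int\delta^T\Gamma\delta=a^T\Sigma^{-1}a+\int(b+\pi a)^T\Gamma_W(b+\pi a)\ge\|\delta\|_2^2/C. \tag{7}$$

Let $\mathcal S$ be the space of such functions in which $b$ is a spline. Equivalence of norms for polynomials on each knot interval shows that every $v\in\mathcal S$ satisfies

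$$\|v\|_{t,2}\le C\|v\|_2,\qquad \|v\|_{t,\infty}\le CN^{1/2}\|v\|_2 .$$

Choose $\delta_*$ with $\theta+\delta_*\in\mathcal S$ and $\|\delta_*\|_{t,\infty}=O(N^{-r})$. Fix $\lambda\ge1$, and let $\delta=\delta_*+v$ with $v\in\mathcal S$ and $\|v\|_2\le\lambda\kappa$. Then $\|\delta\|_{t,2}\le C\lambda\kappa$ and, by (5), $\|\delta\|_{t,\infty}\le C\lambda N^{1/2}\kappa=o(n^{-1/4})$.

Since $(nN)^{1/2}\le n\kappa$ and $\|\delta\|_{t,4}^2\le\|\delta\|_{t,\infty}\|\delta\|_{t,2}$, the remainder in Lemma 2 is $o_p(n\kappa^2)$. Lemma 1(b) bounds the linear term of $F$, and (7) bounds the quadratic term. Uniformly on the sphere $\|v\|_2=\lambda\kappa$, we obtain

$$\Lambda(\delta_*+v)-\Lambda(\delta_*)\le n\kappa^2\{\lambda O_p(1)-\lambda^2/C+o_p(1)\},$$

where the $O_p(1)$ term does not depend on $\lambda$. For large $\lambda$, this is negative with probability arbitrarily close to one. By concavity, the maximizers then lie inside the sphere. Hence the first-stage error $\tilde\delta$ satisfies $\|\tilde\delta\|_{t,2}=O_p(\kappa)$ and $\|\tilde\delta\|_{t,\infty}=o_p(n^{-1/4})$. As $N=o(n^{1/4})$, the three bounds on $\tilde\beta$ follow.

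Next, $\pi$ is Lipschitz, so there is a matrix $\Pi_N$ with rows in $\mathcal S$ and $\|\Pi_N-\Pi\|_\infty=O(N^{-1})$. Expanding the score equation $P_n[\Pi_N(U)\nabla\varphi\{\tilde\delta(U)\}]=0$ gives

$$P_n(\Pi_Ns)=P_n(\Pi_NJ\tilde\delta)+O_p(\|\tilde\delta\|_\infty^2).$$

The left side is $P_n(\Pi s)+O_p(N^{-1}n^{-1/2})$. By Lemma 1(b), (7) and (5), the right side is

$$\int\Pi\Gamma\tilde\delta+O_p\{(N/n)^{1/2}\kappa+\kappa/N\}+o_p(n^{-1/2})=\Sigma^{-1}(\hat\alpha-\alpha)+o_p(n^{-1/2}).\qquad∎$$

*Remark.* Suppose that $\beta_1^*=\gamma^Tb(u)$, where the components of $b$ are smooth and linearly independent. The same proof applies to the restricted spline fit, with $1$ in place of $W$ and $(\tilde Z^T,b(U)^TG)^T$ in place of $\tilde Z$. Its information matrix is nonsingular by (7). If $\beta_1^*$ is a single function, or if $\alpha_1$ is fixed at $\alpha_1^*$, the corresponding regressors are omitted. This verifies (A.7) for these families.

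We turn to the kernel step. Let $I_B$ be the selection matrix for which $B=I_B^TD$, and put $A_B(u)=I_B\Gamma_B(u)^{-1}I_B^T$.

**Lemma 3.** *Suppose that the offset in (3) uses the coefficients $\theta+e$. Here $e$ is a random Lipschitz function that vanishes in the coordinates of $B$, with $\|e\|_\infty=o_p(n^{-1/4})$ and $\|e'\|_\infty=O_p(1)$. Then $d=I_B(\hat\beta_B-\beta_B)$ satisfies $\|d\|_\infty=o_p(1)$ and $\|d\|_{h,4}=o_p(n^{-1/4})$, and*

$$d(u)=P_n\{w_B(u,U)s\}-\mathcal K_Be(u)+b(u)+R(u),\qquad \mathcal K_Be(u)=\int w_B(u,x)\Gamma(x)e(x)\,dx. \tag{8}$$

*The function $b$ is nonrandom with $\|b\|_{h,\infty}=O(h^2)$, and $\|R\|_{h,2}=o_p(n^{-1/2})$. The matrix $w_B$ is a window with $w_B=w_BI_BI_B^T$. For $u$ at distance at least $h$ from the endpoints of $\Omega$,*

$$w_B(u,x)=K_h(x-u)\{A_B(u)+O(h)\}. \tag{9}$$

**Proof:** Write $[\cdot]=[\cdot]_h$, $K_h=K_h(U-u)$ and $\mathbf T=(I_B,\ h^{-1}(U-u)I_B)$. Reparametrize (3) by the vector $c$ that stacks $a_0-\beta_B(u)$ and $h\{a_1-\beta_B'(u)\}$. The score becomes $\Psi_u(c)=P_n\{K_h\mathbf T^T\nabla\varphi(z)\}$, where

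$$z=\mathbf Tc+e(U)+b_0,\qquad b_0=I_B\{\beta_B(u)+\beta_B'(u)(U-u)-\beta_B(U)\}.$$

On $|U-u|\le h$, we have $[\mathbf T]\le C$ and $[b_0]\le Ch^2$ as functions of $u$. Put $\bar e=\|e\|_\infty+h^2=o_p(n^{-1/4})$, and define

$$S=P_n(K_h\mathbf T^Ts),\qquad M_n=P_n(K_h\mathbf T^TJ\mathbf T),\qquad M=EM_n .$$

The matrix $M(u)$ is uniformly positive definite by (A.3) and (A.4), since at least half of the support of $K_h(\cdot-u)$ lies in $\Omega$. Also $[M]$ is bounded, and therefore so is $[M^{-1}]$. Lemma 1(c) gives

$$\|S\|_{h,4}+\|M_n-M\|_{h,4}=O_p\{(nh)^{-1/2}\}=o_p(n^{-1/4}). \tag{10}$$

By Lemma 1(a), both $S$ and $M_n-M$ are uniformly $o_p(1)$. Moreover, with probability tending to one,

$$\sup_u h^{-1}P_n\{H1(|U-u|\le h)\}\le C. \tag{11}$$

Indeed, Chebyshev's inequality on $O(h^{-1})$ cells bounds the failure probability by $O\{(nh^2)^{-1}\}$.

It follows that $\sup_u|\Psi_u(0)|=o_p(1)$, and that $-\nabla\Psi_u(c)=M_n+O(|c|+\bar e)$ for small $c$. With probability tending to one, the criterion is thus strongly concave on a fixed small ball, uniformly in $u$. Being concave everywhere, it has a unique maximizer $\hat c(u)$, and $\|\hat c\|_\infty=o_p(1)$. The function $\hat c$ is Lipschitz because $\Psi_u$ is Lipschitz in $u$.

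The Taylor remainder $\nabla\varphi(z)-s+Jz$ is $O(H|z|^2)$, and its gradient is $O(H|z|)$. By the chain rule, its $[\cdot]$ is at most $CH|z|[z]$. Using (11), we can write $\Psi_u(\hat c)=0$ as

$$M\hat c=S-\bar m-\Delta-(M_n-M)\hat c+R_1,\qquad [R_1]\le C(|\hat c|+\bar e)([\hat c]+\bar e). \tag{12}$$

Here $\bar m$ and $\Delta$ are obtained by applying $P$ and $P_n-P$, respectively, to $K_h\mathbf T^TJ\{e(U)+b_0\}$. We have $[\bar m]\le C\bar e$, and Lemma 1(c) gives

$$\|\Delta\|_{h,4}\le O_p\{(nh)^{-1/2}\}(\|e\|_{h,\infty}+h^2)=o_p(n^{-1/2}).$$

Since $\hat c$, $M_n-M$ and $\bar e$ are uniformly $o_p(1)$, equation (12) yields

$$[\hat c]\le C\{[S]+[M_n-M]+[\Delta]+\bar e\}+o_p(1)[\hat c].$$

Absorbing the last term and using (10), we get $\|\hat c\|_{h,4}=o_p(n^{-1/4})$. Hölder's inequality now shows that the last three terms of (12) are $o_p(n^{-1/2})$ in $\|\cdot\|_{h,2}$.

Multiplying (12) by $(I_B,0)M^{-1}$ gives (8), with $w_B(u,U)=K_h\,(I_B,0)M^{-1}\mathbf T^T$ and $b=-P(w_BJb_0)$. Away from the endpoints, $M=\operatorname{diag}\{1,\int y^2K(y)dy\}\otimes\Gamma_B(u)+O(h)$, which gives (9). ∎

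The last lemma is the joint central limit theorem. Write $\tau_{ij}=(U_i-U_j)/h$.

**Lemma 4.** *Let $(\psi_i,\zeta_i,U_i)$ be i.i.d. Suppose that, given $U$, the scalars $\psi$ and $\zeta$ have mean zero and bounded fourth moments, and that $f(U)E(\zeta^2\mid U)=1$. If $k$ is bounded, even and zero outside $[-2,2]$, then*

$$X_n=\frac1{\sqrt n}\sum_i\psi_i+\frac1{n\sqrt h}\sum_{i\ne j}k(\tau_{ij})\zeta_i\zeta_j\xrightarrow{\mathcal L}N(0,\varsigma^2),\qquad \varsigma^2=E\psi^2+2|\Omega|\int k^2 .$$

**Proof:** Fix $m$ and cut $\Omega$ into $m$ equal intervals $\mathcal I$. The pairs $(i,j)$ lying in different intervals contribute a term with second moment $O(mh)$, so they may be deleted. What remains is $\sum_{\mathcal I}X_{\mathcal I}$, where $X_{\mathcal I}$ involves only the observations with $U_i\in\mathcal I$.

Given $\mathcal U=(U_1,\dots,U_n)$, the $X_{\mathcal I}$ are independent and centered. Their linear and quadratic parts are uncorrelated, since each cross product has an unmatched index. The conditional variance of $X_{\mathcal I}$ is therefore

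$$v_{\mathcal I}=\frac1n\sum_{i}E(\psi_i^2\mid U_i)+\frac2{n^2h}\sum_{i\ne j}\frac{k^2(\tau_{ij})}{f(U_i)f(U_j)},$$

with sums over the observations in $\mathcal I$. Its mean tends to $E\{\psi^21(U\in\mathcal I)\}+2|\mathcal I|\int k^2$, and its variance is $O\{n^{-1}+(n^2h)^{-1}\}$. Hence $\sum_{\mathcal I} v_{\mathcal I}\to\varsigma^2$ in probability.

Apply Burkholder's inequality to the differences $n^{-1/2}\psi_i+2(n\sqrt h)^{-1}\zeta_i\sum_{j<i}k(\tau_{ij})\zeta_j$, and again to the inner sums. With the same summation convention,

$$\{E(X_{\mathcal I}^4\mid\mathcal U)\}^{1/2}\le C\Big\{\frac1n\sum_i1+\frac1{n^2h}\sum_{i\ne j}k^2(\tau_{ij})\Big\}\le\frac Cm+o_p(1).$$

The last bound follows from the same mean and variance calculation, and $C$ does not depend on $m$. Comparing characteristic functions factor by factor, as in Lyapunov's theorem, gives

$$\Big|E\big(e^{\mathrm i\sum X_{\mathcal I}}\mid\mathcal U\big)-e^{-\sum v_{\mathcal I}/2}\Big|\le C\sum_{\mathcal I}E(|X_{\mathcal I}|^3\mid\mathcal U)\le Cm^{-1/2}+o_p(1).$$

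The left side is bounded. Taking expectations and letting $n\to\infty$ and then $m\to\infty$, we find that $Ee^{\mathrm iX_n}\to e^{-\varsigma^2/2}$. Multiplying $\psi$ and $k$ by an arbitrary real number completes the proof. ∎

**Proof of Theorem 2:** Let $\delta_{H_0}$ and $\delta_{H_1}$ be the coefficient errors of the two fits, so that $T_{NP}=2\{\Lambda(\delta_{H_1})-\Lambda(\delta_{H_0})\}$.

*Step 1: Linearizing the fits.* Call a random function *negligible* if it has the form $\sum_jc_jb_j+R$, with a fixed number of terms, where

- $c_j=O_p(1)$;
- $b_j$ is nonrandom and $\|b_j\|_{h,\infty}=O(n^{-1/2}+h^2)$;
- $\|R\|_{h,2}=o_p(n^{-1/2})$.

Since $w_B$ is a window, Young's inequality gives

$$\|\mathcal K_Be\|_{h,q}\le C\|e\|_q,\qquad q=2,\infty. \tag{13}$$

Thus $\mathcal K_B$ maps negligible functions to negligible functions.

By Theorem 1 and (A.7), every offset error meets the conditions of Lemma 3. The errors $\hat\alpha-\alpha$ and $\hat\alpha^0-\alpha$ are negligible. So is $\beta_1^*(\cdot\,;\hat\gamma)-\beta_1$, by Taylor expansion in $\gamma$. The only other offset errors are the spline errors in the componentwise fit. Because $w_B=w_BI_BI_B^T$, they enter $\mathcal K_Be$ only through $\Gamma_{01}$, which vanishes in case (i).

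Each fitted error therefore has the form

$$\delta=L+v,\qquad L(u)=P_n\{w(u,U)s\},\qquad v\text{ negligible}.$$

For the null, joint and componentwise fits, $w$ is $w_1$, $w_W$ and $w_1+w_G$, respectively. It satisfies (9) with $A=A_1$, $A_W$ and $A_1+A_G$. In case (i), $\Gamma_W$ is diagonal, so $A_1+A_G=A_W$.

*Step 2: Removing the negligible part.* Lemma 1(c) gives $\|L\|_2=O_p\{(nh)^{-1/2}\}$, and $\|\delta\|_2$ has the same bound. Lemma 3 gives $\|\delta\|_\infty=o_p(1)$ and $\|\delta\|_{h,4}=o_p(n^{-1/4})$. By Lemma 2 with $t=h$,

$$\Lambda(\delta)=F(\delta)+o_p(h^{-1/2}).$$

Next,

$$F(L+v)-F(L)=\Big[nP_n\{s^Tv(U)\}-n\int v^T\Gamma L\Big]-\frac n2\int v^T\Gamma v. \tag{14}$$

The bracket is linear in $v$. By Lemma 1(b) and the Cauchy–Schwarz inequality, it is at most $O_p\{(n/h)^{1/2}\}\|v\|_{h,2}$ in absolute value. This is $o_p(h^{-1/2})$ for $v=R$. For a nonrandom $v=b_j$, the bracket equals

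$$\sum_is_i^T\Big\{b_j(U_i)-\int w(u,U_i)^T\Gamma(u)b_j(u)\,du\Big\},$$

which is centered and has variance $O(1+nh^4)$. The last term of (14) is $O_p(1+nh^4)$. By (5), we conclude that $\Lambda(\delta)=F(L)+o_p(h^{-1/2})$.

*Step 3: The quadratic form.* By definition,

$$2F(L)=\frac1n\sum_{i,j}s_i^T\Big\{2w(U_i,U_j)-\int w(u,U_i)^T\Gamma(u)w(u,U_j)\,du\Big\}s_j .$$

Substituting (9) gives

$$2F(L)=\frac1{nh}\sum_{i,j}s_i^T\big\{2K(\tau_{ij})A(U_i)-K*K(\tau_{ij})(A\Gamma A)(U_i)\big\}s_j+O_p(1). \tag{15}$$

To justify the error term, let $\chi_i$ indicate that $U_i$ is within $2h$ of an endpoint. The substitution changes the matrix in the first display by at most

$$Ch^{-1}(h+\chi_i)\,1(|\tau_{ij}|\le2). \tag{16}$$

The resulting diagonal sum has absolute mean $O(1)$. The off-diagonal sum has second moment $O\{h^{-2}\cdot h\cdot(h^2+h)\}=O(1)$.

For $A=A_1$ and $A=A_W$, we have $A\Gamma A=A$. Inverting the $2\times2$ matrix $\Gamma_W$ shows that $A_W-A_1=aa^T$, where

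$$a=\big(\Gamma_{11}-\Gamma_{01}^2/\Gamma_{00}\big)^{-1/2}\big(0^T,\,-\Gamma_{01}/\Gamma_{00},\,1\big)^T,\qquad a^T\Gamma a=1 .$$

The function $a$ is Lipschitz, so replacing $a(U_i)a(U_i)^T$ by $a(U_i)a(U_j)^T$ makes another error of the form (16). Put $\zeta_i=a(U_i)^Ts_i$ and $k=2K-K*K$. Then $f(U)E(\zeta^2\mid U)=1$, and

$$T_{NP}=\frac1{nh}\sum_{i,j}k(\tau_{ij})\zeta_i\zeta_j+o_p(h^{-1/2}).$$

*Step 4: The joint limit.* Since $E\zeta^2=|\Omega|$, the diagonal terms sum to

$$k(0)|\Omega|/h+O_p(n^{-1/2}h^{-1})=2\mu_n+o_p(h^{-1/2}).$$

Also, $4h\sigma_n^2=2|\Omega|\int k^2$. Therefore

$$\xi_2=\Big(2|\Omega|\int k^2\Big)^{-1/2}\frac1{n\sqrt h}\sum_{i\ne j}k(\tau_{ij})\zeta_i\zeta_j+o_p(1).$$

By Theorem 1, $\xi_1=n^{-1/2}\sum_i\boldsymbol\psi_i+o_p(1)$, where $\boldsymbol\psi$ is $\Sigma_1^{-1/2}$ times the last $p$ coordinates of $\Sigma\,\Pi(U)s$. This vector is centered given $U$ and has covariance $I_p$. Lemma 4 now shows that

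$$t_1^T\xi_1+t_2\xi_2\xrightarrow{\mathcal L}N(0,|t_1|^2+t_2^2)$$

for all $t_1\in\mathbb R^p$ and $t_2\in\mathbb R$. The Cramér–Wold device and the continuous mapping theorem finish the proof. ∎

**Proof of Proposition 1:** The additional rate conditions give $\kappa=o\{(nh)^{-1/2}\}$. By (13) and Theorem 1, the spline errors add to $v$ in Step 1 a term that is $o_p\{(nh)^{-1/2}\}$ in $\|\cdot\|_{h,2}$. Lemma 2 applies as before, and (14) gives $\Lambda(\delta)=F(L)+o_p(h^{-1})$.

The derivation of (15) did not use $\Gamma_{01}=0$, and its off-diagonal sum is $O_p(h^{-1/2})$. The law of large numbers, applied to the diagonal, gives

$$2hF(L)\xrightarrow{P}\int_\Omega\big[2K(0)\operatorname{tr}(A\Gamma)-\nu_0\operatorname{tr}\{(A\Gamma)^2\}\big]du .$$

For $A=A_1$, both traces equal $1$. For $A=A_1+A_G$, they equal $2$ and $2+2\Gamma_{01}^2/(\Gamma_{00}\Gamma_{11})$. Subtraction gives the stated limit. If $\Gamma_{01}\not\equiv0$, then $h(T_{NP}/2-\mu_n)$ has a negative limit while $h\sigma_n\to0$. Hence $\xi_2\to-\infty$ in probability. ∎

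## References

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *The Annals of Probability*, **1**, 19–42.

Cheng, G. and Shang, Z. (2015). Joint asymptotics for semi-nonparametric regression models with partially linear structure. *The Annals of Statistics*, **43**, 1351–1390.

Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *The Annals of Statistics*, **18**, 1676–1695.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, **75**, 261–277.

Fan, J. and Huang, T. (2005). Profile likelihood inferences on semiparametric varying-coefficient partially linear models. *Bernoulli*, **11**, 1031–1057.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *The Annals of Statistics*, **29**, 153–193.

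Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis*, **14**, 1–16.

Huang, J. Z. (2001). Concave extended linear modeling: a theoretical synthesis. *Statistica Sinica*, **11**, 173–197.

Kelejian, H. H. and Prucha, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. *Journal of Econometrics*, **104**, 219–257.

Li, R. and Liang, H. (2008). Variable selection in semiparametric regression modeling. *The Annals of Statistics*, **36**, 261–286.

Liu, X., Cui, Y. and Li, R. (2016). Partial linear varying multi-index coefficient model for integrative gene-environment interactions. *Statistica Sinica*, **26**, 1037–1060.

Liu, X., Zhong, P.-S. and Cui, Y. (2020). Joint test of parametric and nonparametric effects in partial linear models for gene-environment interaction. *Statistica Sinica*, **30**, 325–346.

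Ma, S., Yang, L., Romero, R. and Cui, Y. (2011). Varying coefficient model for gene-environment interaction: a non-linear look. *Bioinformatics*, **27**, 2119–2126.

Rosenblatt, M. (1975). A quadratic measure of deviation of two-dimensional density estimates and a test of independence. *The Annals of Statistics*, **3**, 1–14.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory*. Wiley, New York.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *The Annals of Statistics*, **41**, 2608–2638.

Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *The Annals of Statistics*, **14**, 590–606.

Wang, L. and Yang, L. (2007). Spline-backfitted kernel smoothing of nonlinear additive autoregression model. *The Annals of Statistics*, **35**, 2474–2503.
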